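# SHARP HIGHER-ORDER DIFFERENTIABILITY FOR A CLASS OF BILEVEL OPTIMIZATION PROBLEMS WITH A NONSMOOTH LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional elliptic variational inequalities of the second kind with terms $\alpha_k\|G_kv\|+\beta_k\|G_kv\|^{1+\gamma}$, where $\alpha_k\ge0$, $\beta_k>0$, and $0<\gamma<1$. Christof proved that their solutions are $C^1$-functions of the right-hand side and the weights. We show that, if the governing operator is sufficiently smooth, then the solution map belongs locally to the Hölder class of order
$$\sigma_d=\frac{1+\gamma+(1-\gamma)^{d+1}}{1+\gamma-(1-\gamma)^{d+1}}>1 .$$
Here, $d$ is an integer that measures linear dependencies among the matrices $G_k$. No constraint qualification or strict complementarity is needed. If every $G_k$ has a single row, then $d=0$ and the order is $1/\gamma$. For every $\gamma$ and every $d$, we give an example in which $\sigma_d$ cannot be improved. In particular, no Hölder exponent for the first derivative is valid in all dimensions. As an application, we obtain convergence rates for a gradient projection method for the associated bilevel problems with smooth data and compact convex admissible sets.

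**Key words.** bilevel optimization, elliptic variational inequality of the second kind, higher-order sensitivity analysis, Hölder regularity, scaled projection, Casson fluid

**AMS subject classifications.** 49J40, 49J52, 90C31, 90C33

## 1. Introduction and problem statement.

This paper is concerned with optimization problems of the form
$$
\min\ J(y,u,\alpha,\beta)\quad\text{s.t.}\quad (u,\alpha,\beta)\in U_{ad},\quad y\text{ solves (V)}, \tag{P}
$$
where (V) is the variational inequality
$$
\begin{aligned}
y\in\mathbb R^n,\quad \langle A(y)-Bu,v-y\rangle&+\sum_{k=1}^m\omega_k\big(\alpha_k\|G_kv\|+\beta_k\|G_kv\|^{1+\gamma}\big)\\
&-\sum_{k=1}^m\omega_k\big(\alpha_k\|G_ky\|+\beta_k\|G_ky\|^{1+\gamma}\big)\ge0\quad\forall v\in\mathbb R^n .
\end{aligned}\tag{V}
$$
We work in the setting of Christof [3].

**Assumption 1.1** (standing assumptions and notation).

1. The data $l,m,n\in\mathbb N$, $\gamma\in(0,1)$, $\omega\in(0,\infty)^m$, $B\in\mathbb R^{n\times n}$, and $G_1,\dots,G_m\in\mathbb R^{l\times n}$ are fixed.
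2. The operator $A:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and strongly monotone.
3. The parameter $w=(u,\alpha,\beta)$ ranges over $\mathcal W:=\mathbb R^n\times[0,\infty)^m\times(0,\infty)^m$. Derivatives at $\alpha_k=0$ are one-sided.
4. The function $J$ is continuously differentiable, and $\emptyset\ne U_{ad}\subset\mathcal W$.
5. Vectors carry the Euclidean norm, linear maps carry the operator norm, and a star denotes the adjoint.
6. For $s=q+\theta$ with $q\in\{1,2,\dots\}$ and $\theta\in(0,1]$, a map is *of class* $\mathcal C^s$ if it has $q$ continuous derivatives and the $q$th derivative is locally Hölder continuous with exponent $\theta$. Thus, $\mathcal C^2$ stands for $C^{1,1}_{loc}$.

Our point of departure is the following result.

**Theorem 1.2** ([3, Proposition 3.1 and Theorem 3.3]). *For every $w\in\mathcal W$, problem* (V) *has a unique solution $y=S(w)$. The map $S:\mathcal W\to\mathbb R^n$ is continuously Fréchet differentiable.*

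Theorem 1.2 makes gradient methods applicable to (P) without smoothing the lower level. It provides neither a modulus of continuity for $S'$, as needed for convergence rates, nor second derivatives; the latter limitation is pointed out in [3, Remark 5.7]. We determine how much more is true.

In section 2, we attach to the matrices $G_k$ an integer $d\ge0$, the *overlap index*. It is smaller than $\min\{m,n\}$, it is at most the number of independent linear relations among the rows of the $G_k$, and it vanishes for $l=1$. Put
$$
\sigma_d:=\frac{1+\gamma+(1-\gamma)^{d+1}}{1+\gamma-(1-\gamma)^{d+1}},\qquad\text{so that}\qquad \frac1\gamma=\sigma_0>\sigma_1>\sigma_2>\dots\to1 . \tag{1.1}
$$
Our main result, Theorem 3.5, states that $S$ is of class $\mathcal C^s$ on all of $\mathcal W$ whenever $A$ is of class $\mathcal C^s$ and $1<s\le\sigma_d$. The endpoint $s=\sigma_d$ is included. Theorem 5.1 shows that, for every pair $(\gamma,d)$, the statement is false for larger $s$, even if $A$ and $B$ are the identity.

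Let us compare this with earlier work. Sensitivity results based on partial smoothness [9, 16] give smooth solution maps under nondegeneracy conditions or outside an exceptional set. They do not cover the parameters at which the set $\{k: G_ky=0\}$ changes, and these are the parameters that determine $\sigma_d$. Continuous differentiability of proximal maps is characterized by Poliquin and Rockafellar [11] and by Hang and Sarabi [7]. Solla and Royset [12] obtain $C^1$ solution maps in bilevel optimization under relative interior conditions, and [4] contains first-order results related to Theorem 1.2 for semilinear elliptic equations. For linear $A$, Theorem 1.2 and the theory of polynomially bounded o-minimal structures [6] imply that $S'$ is locally Hölder continuous with some unspecified exponent. We are not aware of an explicit exponent, or of higher derivatives at degenerate parameters, for the general problem (V). Losses of smoothness in other operations on convex functions and sets were studied by Kiselman [8] and Boman [1]. The exponential decay of $\sigma_d-1$ resembles that of the exponent in Sturm's error bound [14].

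Our proof borrows two ideas from interior-point theory. Measuring higher derivatives in the norm induced by the Hessian comes from self-concordance [10]. Bounding weighted projections uniformly in the weights goes back to Dikin [5], Stewart [13], and Todd [15], and arranging the weights in layers to Vavasis and Ye [17]. These bounds concern diagonal weights. They do not apply to the Hessians in (V), whose eigenvectors rotate and whose condition numbers are unbounded. Lemma 3.3 is the replacement that we need.

The paper is structured as follows.

Section 2 introduces the overlap index and discusses it for the two applications in [3].

Section 3 contains the sensitivity analysis and the main theorem.

In section 4, we derive the consequences for the reduced objective function of (P) and for the gradient projection method.

Finally, section 5 presents the examples that show the optimality of (1.1).

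## 2. The overlap index and two application examples.

**Definition 2.1** (overlap index). Let $k_1,\dots,k_p$ be an enumeration of a set $I\subset\{1,\dots,m\}$, and put
$$R_0:=\{0\},\qquad R_i:=\operatorname{ran}G_{k_1}^*+\dots+\operatorname{ran}G_{k_i}^* .$$
We call the position $i$ *free* if $\operatorname{ran}G_{k_i}^*\cap R_{i-1}=\{0\}$. We call it *critical* if it is not free and $\operatorname{rank}G_{k_i}\ge2$. The *overlap index* $d(I)$ is the maximum, over all enumerations of $I$, of the number of distinct subspaces $R_i$ with $i$ critical. We set $d(\emptyset):=0$.

**Lemma 2.2** (bounds for the overlap index). *The function $d(\cdot)$ is monotone with respect to inclusion. If $\operatorname{rank}G_k\le1$ for all $k\in I$, then $d(I)=0$. For every nonempty $I$,*
$$
d(I)\le\min\{n-1,\ |I|-1,\ \operatorname{cor}(I)\},\qquad \operatorname{cor}(I):=\sum_{k\in I}\operatorname{rank}G_k-\dim\sum_{k\in I}\operatorname{ran}G_k^* .
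$$

*Proof.* An enumeration of a subset can be continued to an enumeration of $I$, which gives the monotonicity. The second claim holds by definition. The subspaces $R_i$ with $i$ critical are nested and have dimensions in $\{2,\dots,n\}$, and the first position is always free. Finally, $\operatorname{cor}(I)=\sum_i\dim(\operatorname{ran}G_{k_i}^*\cap R_{i-1})$, and each critical position contributes at least one to this sum. ∎

**2.1. Optimal control of Casson fluids.** In the finite element model of [3, section 2.1], the operator $A$ is linear, $\gamma=1/2$, and $G_kv$ is the gradient on the $k$th cell. For the flow between two plates, we have $l=1$. Theorem 3.5 then shows that $S'$ is locally Lipschitz continuous. For pipe flow, we have $l=2$, the index $d$ depends on the mesh, and we obtain the order $\sigma_d=(3\cdot2^d+1)/(3\cdot2^d-1)$.

**2.2. Parameter learning.** In the denoising model of [3, section 2.2], the operator $A$ is the identity and $l=1$. Hence, $S$ is of class $\mathcal C^{1/\gamma}$, however redundant the analysis operators are. By choosing $\gamma$ small, one obtains any prescribed finite number of derivatives, while the sparsity-promoting kinks remain in the lower-level problem.

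## 3. Higher-order sensitivity analysis of the inner problem in (P).

Up to and including Proposition 3.4, we assume that $A=B=\mathrm{Id}$, $\omega=(1,\dots,1)$, and $G_k\neq0$ for all $k$. We denote the solution map of this special case by $P$, so that
$$
P(w)=\operatorname*{arg\,min}_{v\in\mathbb R^n}\ \frac12\|v\|^2+\sum_{k=1}^m\big(\alpha_k\|G_kv\|+\beta_k\|G_kv\|^{1+\gamma}\big)-\langle u,v\rangle . \tag{3.1}
$$
We fix $M\ge2$ and abbreviate
$$
K:=[-M,M]^n\times[0,M]^m\times[1/M,M]^m,\qquad c:=\gamma/M,
$$
$$
d:=d(\{1,\dots,m\}),\qquad\kappa:=(1-\gamma)^{d+1},\qquad \nu:=\frac{1+\gamma-\kappa}2,\qquad \sigma:=\sigma_d=1+\frac\kappa\nu .
$$
The notation $\lesssim$ hides constants that depend only on $\gamma$, $M$, the matrices $G_k$, the function $\psi$ below, and the order of differentiation.

We approximate $P$ by smooth maps. The approximation serves only as a tool in the proof.

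Fix a smooth radial function $\psi:\mathbb R^l\to\mathbb R$ with everywhere positive definite Hessian such that
$$\psi(x)=\|x\|-\log\|x\|\qquad\text{for }\|x\|\ge2 .$$
Such a function exists: take as its radial derivative a smooth function $g$ on $[0,\infty)$ with $g'>0$ that is linear near zero, vanishes at zero, and equals $1-1/t$ for $t\ge2$. For $\varepsilon\in(0,1]$, $x\in\mathbb R^l$, and scalars $\alpha,\beta$, define
$$
f_\varepsilon(x;\alpha,\beta):=\varepsilon^{1+\gamma}\psi\Big(\frac{(\alpha+c\varepsilon^\gamma)x}{\varepsilon^{1+\gamma}}\Big)-c\varepsilon^\gamma r+\beta r^{1+\gamma},\qquad r:=(\|x\|^2+\varepsilon^2)^{1/2}.
$$
Since $\psi(x)=\|x\|+O(\log(2+\|x\|))$, we have for $\alpha\ge0$ that $f_\varepsilon\to\alpha\|x\|+\beta\|x\|^{1+\gamma}$ locally uniformly in $x$ as $\varepsilon\searrow0$.

**Lemma 3.1** (estimates for a single term). *Let $\alpha\in[0,M]$, $\beta\in[1/M,M]$, and $\varepsilon\in(0,1]$. Put $H:=\nabla_x^2f_\varepsilon(x;\alpha,\beta)$ and $N(z):=(r^{-1-\gamma}\langle Hz,z\rangle)^{1/2}$.*

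(i) *We have $H\gtrsim r^{\gamma-1}\mathrm{Id}$. If $\|x\|\ge2\varepsilon/c$, then*
$$H\lesssim(\alpha r^{-1}+r^{\gamma-1})\,\mathrm{Id}\qquad\text{and}\qquad\langle Hx,x\rangle\lesssim r^{\gamma-1}\|x\|^2 .$$

(ii) *For integers $i,i'\ge0$ and $j\ge1$ with $i+i'+j\ge2$,*
$$|\partial_\alpha^i\partial_\beta^{i'}D_x^jf_\varepsilon(z_1,\dots,z_j)|\lesssim r^{1+\gamma-\gamma i}\,N(z_1)\cdots N(z_j).$$

(iii) *We have $|\varepsilon\,\partial_\varepsilon D_xf_\varepsilon(z)|\lesssim\varepsilon^{1+\gamma}N(z)$.*

*Proof.* Put $X:=x/\varepsilon$, $Z:=z/\varepsilon$, $\rho:=r/\varepsilon=(1+\|X\|^2)^{1/2}$, $a:=\alpha\varepsilon^{-\gamma}$, and $b:=a+c\ge c$. Then,
$$
f_\varepsilon=\varepsilon^{1+\gamma}\Phi(X),\qquad \Phi(X):=\psi(bX)+\phi(X),\qquad\phi(X):=\beta\rho^{1+\gamma}-c\rho,
$$
and $N(z)=\tilde N(Z):=(\rho^{-1-\gamma}D^2\Phi(Z,Z))^{1/2}$. In these variables, (ii) and (iii) read
$$
|\partial_a^i\partial_\beta^{i'}D^j\Phi(Z_1,\dots,Z_j)|\lesssim\rho^{1+\gamma-\gamma i}\prod_{t=1}^j\tilde N(Z_t), \tag{3.2}
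$$
$$
|\gamma D\Phi(Z)-D^2\Phi(X,Z)-\gamma a\,\partial_aD\Phi(Z)|\lesssim\tilde N(Z). \tag{3.3}
$$

Direct calculation gives $\nabla^2\rho^{1+\gamma}\ge\gamma(1+\gamma)\rho^{\gamma-1}\mathrm{Id}$ and $\nabla^2\rho\le\rho^{-1}\mathrm{Id}$. By the choice of $c$, it follows that $\nabla^2\phi\ge\gamma^2M^{-1}\rho^{\gamma-1}\mathrm{Id}$. This proves the lower bound in (i) and shows that $\tilde N(Z)\gtrsim\|Z\|/\rho$. Since $\phi$ does not depend on $a$ and $\|\partial_\beta^{i'}D^j\phi\|\lesssim\rho^{1+\gamma-j}$, the contribution of $\phi$ satisfies (3.2). For the remaining claims, we distinguish two cases.

*Case 1: $b\|X\|<2$.* Here, $\rho\lesssim1$, and $\tilde N(Z)\gtrsim b\|Z\|$ because $\nabla^2\psi$ is uniformly positive definite on the ball of radius two. Moreover,
$$\|\partial_b^iD_X^j[\psi(bX)]\|=\|\partial_b^i[b^j(D^j\psi)(bX)]\|\lesssim b^{j-i}\lesssim b^j .$$
This gives (3.2). Because $a\le b$ and $\|X\|\le2/b$, each term in (3.3) is $\lesssim b\|Z\|$, so (3.3) holds as well.

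*Case 2: $b\|X\|\ge2$.* Here, $\psi(bX)=b\|X\|-\log\|X\|-\log b$. Split $Z=Z^\parallel+Z^\perp$ into the components parallel and orthogonal to $X$. Then,
$$
D_X^2[\psi(bX)](Z,Z)=\frac{\|Z^\parallel\|^2}{\|X\|^2}+\Big(\frac b{\|X\|}-\frac1{\|X\|^2}\Big)\|Z^\perp\|^2 . \tag{3.4}
$$
If $\|X\|\ge2/c$, then we are in the present case and $\|X\|$ is comparable to $\rho$. Thus, (3.4) and $H=\varepsilon^{\gamma-1}\nabla^2\Phi$ give the upper bounds in (i). Throughout Case 2, we have
$$
\frac{\|Z\|}{\|X\|}\lesssim\tilde N(Z),\qquad \frac{b\|Z^\perp\|^2}{\|X\|}\le2\rho^{1+\gamma}\tilde N(Z)^2 . \tag{3.5}
$$
The second inequality follows from (3.4). The first follows from (3.4) if $\|X\|\le1$ and from $\tilde N(Z)\gtrsim\|Z\|/\rho$ otherwise.

By homogeneity and (3.5), the $j$th derivatives of $\log\|X\|$ and $\|X\|$ are bounded by constant multiples of $\prod_t\tilde N(Z_t)$ and $\rho\prod_t\tilde N(Z_t)$, respectively. This proves (3.2) for all terms except $b\|X\|$ with $i=i'=0$ and $j\ge2$. The gradient of the norm is constant along rays. Hence, for $j\ge2$, its $j$th derivative vanishes whenever at least $j-1$ arguments are parallel to $X$. Multilinearity therefore gives
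$$
b\,\big|D^j\|\cdot\|(X)(Z_1,\dots,Z_j)\big|\lesssim\sum_{t\ne t'}\frac{b\|Z_t^\perp\|\|Z_{t'}^\perp\|}{\|X\|}\prod_{t''\ne t,t'}\frac{\|Z_{t''}\|}{\|X\|},
$$
and (3.5) completes the proof of (3.2).

To prove (3.3), write $\Phi=a\|X\|+\beta\|X\|^{1+\gamma}+\Theta(X)-\log b$ with
$$\Theta(X):=-\log\|X\|+c(\|X\|-\rho)+\beta(\rho^{1+\gamma}-\|X\|^{1+\gamma}).$$
By Euler's identity, $a\|X\|$ and $\beta\|X\|^{1+\gamma}$ do not contribute to the expression in (3.3). The function $\Theta$ is independent of $a$ and satisfies
$$\|D\Theta\|+\|X\|\|D^2\Theta\|\lesssim1/\|X\|.$$
For $\|X\|\le1$, this holds term by term. For $\|X\|\ge1$, it follows from $D^j(\rho^p-\|X\|^p)=O(\|X\|^{p-2-j})$ for $p\in\{1,1+\gamma\}$. Now (3.3) follows from (3.5). ∎

For $w\in K$, let $y=P_\varepsilon(w)$ be the unique solution of
$$
y+\sum_{k=1}^mG_k^*\nabla_xf_\varepsilon(G_ky;\alpha_k,\beta_k)=u . \tag{3.6}
$$
This is the optimality condition of (3.1) with the nonsmooth terms replaced by $f_\varepsilon$. By the implicit function theorem, $P_\varepsilon(w)$ is smooth in $(w,\varepsilon)$. Convexity and $\nabla_xf_\varepsilon(0)=0$ give $\|y\|\le\|u\|\lesssim1$. Strong convexity and the locally uniform convergence of $f_\varepsilon$ give $P_\varepsilon(w)\to P(w)$ as $\varepsilon\searrow0$.

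We now fix $(w,\varepsilon)$ and relabel the terms so that $\|G_1y\|\le\dots\le\|G_my\|$. The spaces $R_k$ and the words "free" and "critical" refer to this enumeration. There are only finitely many enumerations, so our constants can be chosen independently of it.

Let $k^\flat$ be the smallest index with $R_{k^\flat}=R_k$, and set
$$
r_k:=\min\big\{1,(\|G_{k^\flat}y\|^2+\varepsilon^2)^{1/2}\big\},\qquad H_k:=\nabla_x^2f_\varepsilon(G_ky;\alpha_k,\beta_k).
$$
Since $\operatorname{ran}G_k^*\subset R_{k^\flat}$, we have $\|G_ky\|\lesssim\sum_{i\le k^\flat}\|G_iy\|\lesssim\|G_{k^\flat}y\|$. Thus, $r_k$ is comparable to $(\|G_ky\|^2+\varepsilon^2)^{1/2}$, and Lemma 3.1 holds for the $k$th term with $r_k$ in place of $r$. Moreover, $\varepsilon\le r_1\le\dots\le r_m\le1$, and the numbers $r_k$ with $k$ critical take at most $d$ distinct values.

We treat the first term of (3.6) as an additional block by setting $G_{m+1}:=H_{m+1}:=\mathrm{Id}\in\mathbb R^{n\times n}$ and $r_{m+1}:=1$. The Jacobian of (3.6) is then
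$$
\mathcal H:=\sum_{k=1}^{m+1}L_k^*L_k,\qquad L_k:=H_k^{1/2}G_k .
$$
The following weight will control how strongly the blocks interact. For $r\in(0,1]$, put
$$
e(r):=\exp\Big(-(1-\gamma)\int_{[r,1]\setminus U}\frac{dt}t\Big),\qquad U:=\bigcup_{k\text{ critical}}\big[r_k^{1/(1-\gamma)},r_k\big],\qquad e_k:=e(r_k).
$$

**Lemma 3.2** (properties of the weight). *The function $e$ is nondecreasing and is constant on each of the intervals that form $U$. The function $e(r)r^{\gamma-1}$ is nonincreasing. Further, $r^{1-\gamma}\le e(r)\le r^\kappa$ for all $r\in(0,1]$.*

*Proof.* Only the last inequality is not immediate. In the variable $\xi=-\log r$, the set $U$ is a union of at most $d$ intervals $[\xi_i,\xi_i/(1-\gamma)]$ with $0\le\xi_1\le\xi_2\le\cdots$. Let $g_i(\xi)$ be the length of the part of $[0,\xi]$ that is not covered by the first $i$ intervals. It suffices to show that $g_i(\xi)\ge(1-\gamma)^i\xi$.

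This is clear for $i=0$. For $\xi\le\xi_i$, we have $g_i(\xi)=g_{i-1}(\xi)$, and the claim follows by induction. For $\xi>\xi_i$, induction gives
$$
g_i(\xi)=g_{i-1}(\xi_i)+\Big(\xi-\frac{\xi_i}{1-\gamma}\Big)_+\ge(1-\gamma)^{i-1}\Big[\xi_i+(1-\gamma)\Big(\xi-\frac{\xi_i}{1-\gamma}\Big)\Big]=(1-\gamma)^i\xi .\qquad∎
$$

**Lemma 3.3** (decay of scaled projections). *For all $j,k\in\{1,\dots,m+1\}$,*
$$
\|L_k\mathcal H^{-1}L_j^*\|\lesssim\min\{e_k/e_j,\ e_j/e_k\}^{1/2}.
$$

*Proof.* Fix $j$ and a unit vector $\varphi$. Put $\delta:=\mathcal H^{-1}L_j^*\varphi$ and $E_k:=(\sum_{i\le k}\|L_i\delta\|^2)^{1/2}$. We show that
$$
E_k\lesssim(e_k/e_j)^{1/2}\qquad\text{for all }k. \tag{3.7}
$$
The lemma then follows by taking adjoints.

From $E_{m+1}^2=\langle\varphi,L_j\delta\rangle\le E_{m+1}$, we get $E_k\le1$. This proves (3.7) for $k\ge j$. Let $k<j$, and assume that (3.7) holds for all larger indices.

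Two situations are immediate. If $k<m$ and $\|G_{k+1}y\|<2\varepsilon/c$, then $\varepsilon\le r_k\le r_{k+1}\lesssim\varepsilon$, and Lemma 3.2 gives $e_{k+1}\lesssim e_k$. If $r_k\ge r_i^{1/(1-\gamma)}$ for some critical $i>k$, then $e_{k+1}=e_k$. In both situations, (3.7) follows from $E_k\le E_{k+1}$. We may therefore assume that
$$
\|G_iy\|\ge2\varepsilon/c\ \text{ for }k<i\le m,\qquad r_k<r_i^{1/(1-\gamma)}\ \text{ for all critical }i>k. \tag{3.8}
$$

We construct a test vector $z$ with
$$
G_iz=G_i\delta\ \ (i\le k),\qquad G_iz=0\ \ (k<i\le m,\ i\text{ free}),\qquad\|z\|\lesssim r_k^{(1-\gamma)/2}E_k . \tag{3.9}
$$
Start with the orthogonal projection of $\delta$ onto $R_k$. It has the first property. Its norm is $\lesssim\sum_{i\le k}\|G_i\delta\|$, so it has the third property by Lemma 3.1(i).

If $i$ is free, then $G_i$ maps $R_{i-1}^\perp$ onto $\operatorname{ran}G_i$. Indeed, if $\eta\in\operatorname{ran}G_i$ is orthogonal to $G_iR_{i-1}^\perp$, then $G_i^*\eta\in R_{i-1}$, whence $G_i^*\eta=0$ and $\eta=0$. We can thus go through the free indices $i>k$ in increasing order and add to $z$ an element of $R_{i-1}^\perp$ that makes $G_iz$ vanish. Each such correction leaves $G_1z,\dots,G_{i-1}z$ unchanged and increases $\|z\|$ by at most a fixed factor. This yields (3.9).

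Next, we claim that
$$
\|L_iz\|\lesssim(e_k/e_i)^{1/2}E_k\qquad\text{for }k<i\le m+1. \tag{3.10}
$$
There are three possibilities.

- If $i\le m$ is free, then the left-hand side is zero.
- If $i\le m$ and $G_i$ has rank one, then $G_iz$ is parallel to $G_iy\ne0$. Lemma 3.1(i) and (3.8) give $\|L_iz\|^2\lesssim r_i^{\gamma-1}\|z\|^2$. The same bound is trivial for $i=m+1$. By Lemma 3.2, $r_i^{\gamma-1}r_k^{1-\gamma}\le e_k/e_i$, and (3.10) follows.
- If $i$ is critical, then Lemma 3.1(i) and (3.8) give $\|L_iz\|^2\lesssim r_i^{-1}\|z\|^2$. With $r':=r_i^{1/(1-\gamma)}>r_k$, Lemma 3.2 yields $e_i/r_i=e(r')(r')^{\gamma-1}\le e_kr_k^{\gamma-1}$. Again, (3.10) follows.

We now test $\mathcal H\delta=L_j^*\varphi$ with $z$. Using (3.9), (3.10), and the induction hypothesis, we obtain
$$
E_k^2=\langle\varphi,L_jz\rangle-\sum_{i>k}\langle L_i\delta,L_iz\rangle\lesssim\Big[\Big(\frac{e_k}{e_j}\Big)^{1/2}+\sum_{i>k}\Big(\frac{e_i}{e_j}\Big)^{1/2}\Big(\frac{e_k}{e_i}\Big)^{1/2}\Big]E_k .
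$$
This proves (3.7). ∎

**Proposition 3.4** (uniform estimates for the approximations). *Let $\varepsilon\in(0,1]$ and $h:=\varepsilon^\nu$. On $K$, we have*
$$
\|P_\varepsilon-P\|\lesssim h^\sigma\qquad\text{and}\qquad\|D_w^jP_\varepsilon\|\lesssim\max\{1,h^{\sigma-j}\}\quad\text{for every }j\ge1 .
$$

*Proof.* Fix $(w,\varepsilon)$, use the above notation, and define for $k=1,\dots,m+1$
$$
\lambda_k:=(r_k^{1+\gamma}/e_k)^{1/2},\qquad\tau_k:=e_k\lambda_k=(e_kr_k^{1+\gamma})^{1/2},\qquad Q_{k,j}:=\max_{i\le k}\tau_i\lambda_i^{-j}.
$$
By Lemma 3.2, the numbers $e_k$, $\lambda_k$, and $\tau_k$ are nondecreasing in $k$, and they equal one for $k=m+1$. The same lemma gives
$$
h\le r_k^\nu\le\lambda_k\le r_k^\gamma\le1,\qquad\tau_k\le r_k^\kappa\lambda_k\le\lambda_k^{\sigma}. \tag{3.11}
$$
We prove by induction on $j\ge1$ that every partial derivative $\partial^\mu$ with respect to $w$ of order $|\mu|=j$ satisfies
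$$
\|L_k\partial^\mu y\|\lesssim e_k^{-1/2}Q_{k,j},\qquad k=1,\dots,m+1. \tag{3.12}
$$
For $k=m+1$, this and (3.11) give $\|\partial^\mu y\|\lesssim\max_i\lambda_i^{\sigma-j}\le\max\{1,h^{\sigma-j}\}$, as required.

Applying $\partial^\mu$ to (3.6) yields
$$
\mathcal H\,\partial^\mu y=\sum_{k=1}^{m+1}L_k^*\varphi_k,\qquad\varphi_{m+1}=\partial^\mu u .
$$
For $k\le m$, the linear form $z\mapsto-\langle H_k^{1/2}\varphi_k,z\rangle$ is a sum of a bounded number of terms
$$
\partial_\alpha^i\partial_\beta^{i'}D_x^{p+1}f_\varepsilon(G_ky;\alpha_k,\beta_k)\big(z,G_k\partial^{\mu_1}y,\dots,G_k\partial^{\mu_p}y\big).
$$
Here, $p\ge0$, the orders $j_t:=|\mu_t|$ satisfy $1\le j_t<j$, and $i+i'+\sum_tj_t=j$. In particular, only terms with $p=0$ occur for $j=1$.

By the induction hypothesis, the norm $N$ of Lemma 3.1 satisfies $N(G_k\partial^{\mu_t}y)\lesssim Q_{k,j_t}/\tau_k$. We also have $r_k^{(1+\gamma)/2}=e_k^{-1/2}\tau_k$ and $r_k^{-\gamma i}\le\lambda_k^{-i-i'}$. Lemma 3.1(ii) therefore bounds the contribution of such a term to $\|\varphi_k\|$ by a constant times
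$$
e_k^{-1/2}\,\tau_k\lambda_k^{-i-i'}\prod_{t=1}^p\frac{Q_{k,j_t}}{\tau_k}. \tag{3.13}
$$
Choose $k_t\le k$ with $Q_{k,j_t}=\tau_{k_t}\lambda_{k_t}^{-j_t}$. Let $k_*$ be the smallest of the $k_t$, with $k_*:=k$ if $p=0$. In (3.13), keep one factor $\tau_{k_*}/\tau_k$, bound the other factors $\tau_{k_t}/\tau_k$ by one, and replace every $\lambda$ by $\lambda_{k_*}$. This shows that (3.13) is at most $e_k^{-1/2}\tau_{k_*}\lambda_{k_*}^{-j}$. Hence,
$$
\|\varphi_k\|\lesssim e_k^{-1/2}Q_{k,j}.
$$
The same bound holds for $k=m+1$, since $\|\partial^\mu u\|\le1\le Q_{m+1,j}$. Lemma 3.3 now gives
$$
\|L_k\partial^\mu y\|\lesssim e_k^{-1/2}\Big(\sum_{i\le k}Q_{i,j}+\sum_{i>k}\frac{e_k}{e_i}Q_{i,j}\Big).
$$
For $i\le k$, we have $Q_{i,j}\le Q_{k,j}$. For $i>k$, write $Q_{i,j}=e_t\lambda_t^{1-j}$ with $t\le i$. If $t\le k$, then $Q_{i,j}\le Q_{k,j}$. If $k<t\le i$, then
$$\frac{e_k}{e_i}Q_{i,j}\le e_k\lambda_t^{1-j}\le e_k\lambda_k^{1-j}\le Q_{k,j}.$$
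This proves (3.12).

Finally, we differentiate (3.6) with respect to $\varepsilon$. By Lemma 3.1(iii),
$$\mathcal H\,\varepsilon\partial_\varepsilon y=\sum_{k\le m}L_k^*\varphi_k\qquad\text{with}\qquad\|\varphi_k\|\lesssim\varepsilon^{1+\gamma}r_k^{-(1+\gamma)/2}.$$
Lemma 3.3 gives $\|\mathcal H^{-1}L_k^*\|\lesssim e_k^{1/2}$. Consequently,
$$
\|\varepsilon\partial_\varepsilon y\|\lesssim\sum_{k\le m}\varepsilon^{1+\gamma}\lambda_k^{-1}\lesssim\varepsilon^{1+\gamma-\nu}=\varepsilon^{\nu\sigma}.
$$
Integrating in $\varepsilon$ and using $P_\varepsilon(w)\to P(w)$, we obtain $\|P_\varepsilon-P\|\lesssim h^\sigma$. ∎

We now return to the general situation of Assumption 1.1.

**Theorem 3.5** (higher-order differentiability of the solution map). *Let $\bar w\in\mathcal W$, $\bar y:=S(\bar w)$, and $I:=\{k: G_k\bar y=0\}$. Suppose that $A$ is of class $\mathcal C^s$ near $\bar y$, where $1<s\le\sigma_{d(I)}$. Then, $S$ is of class $\mathcal C^s$ in a neighborhood of $\bar w$ in $\mathcal W$.*

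*In particular, if $A$ is smooth, then $S$ is of class $\mathcal C^{\sigma_d}$ on all of $\mathcal W$ with $d=d(\{1,\dots,m\})$. If, in addition, $l=1$ or the rows of all $G_k$ together are linearly independent, then $S$ is of class $\mathcal C^{1/\gamma}$ on $\mathcal W$.*

*Proof.* We proceed in two steps.

*Step 1 (the special case* (3.1)*).* We show that $P$ is of class $\mathcal C^\sigma$, using the classical dyadic argument for inverse approximation theorems. Write $\sigma=q+\theta$ with $q\in\mathbb N$ and $\theta\in(0,1]$. Let $P^i$ denote $P_\varepsilon$ for $\varepsilon^\nu=h_i:=2^{-i}$, $i\ge0$, and put $\Delta_i:=P^{i+1}-P^i$. In the supremum norm on $K$, Proposition 3.4 gives
$$\|\Delta_i\|_\infty\lesssim h_i^\sigma,\qquad\|D^{q+1}\Delta_i\|_\infty\lesssim h_i^{\sigma-q-1}.$$
Every point of the box $K$ lies in a subcube of $K$ with side length $h_i$. Taylor expansion on this cube and the equivalence of norms on the polynomials of degree at most $q$ yield
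$$
\|D^j\Delta_i\|_\infty\lesssim h_i^{-j}\|\Delta_i\|_\infty+h_i^{q+1-j}\|D^{q+1}\Delta_i\|_\infty\lesssim h_i^{\sigma-j},\qquad0\le j\le q .
$$
Thus, $P^i\to P$ in $C^q(K)$ and $\|D^q(P-P^i)\|_\infty\lesssim h_i^\theta$. For $w,w'\in K$, it follows that
$$
\|D^qP(w)-D^qP(w')\|\lesssim h_i^\theta+\|D^{q+1}P^i\|_\infty\|w-w'\|\lesssim h_i^\theta+h_i^{\theta-1}\|w-w'\| .
$$
Choosing $h_i$ comparable to $\|w-w'\|$ shows that $D^qP$ is $\theta$-Hölder continuous on $K$, also when $\theta=1$. Since $M$ was arbitrary, $P$ is of class $\mathcal C^\sigma$ on $\mathcal W$.

*Step 2 (the general case).* Terms with $G_k=0$ can be discarded. Let $P_I$ be the map (3.1) formed with the terms $k\in I$ only; if there are none, it is the identity in $u$. By Step 1 and Lemma 2.2, $P_I$ is of class $\mathcal C^s$. For $(y,w)$ near $(\bar y,\bar w)$, define
$$
\tilde A(y,w):=A(y)+\sum_{k\notin I}\omega_k\big(\alpha_k\|G_ky\|^{-1}+(1+\gamma)\beta_k\|G_ky\|^{\gamma-1}\big)G_k^*G_ky,
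$$
$$
\Gamma(y,w):=P_I\big(y-\tilde A(y,w)+Bu,\ (\omega_k\alpha_k)_{k\in I},\ (\omega_k\beta_k)_{k\in I}\big).
$$
Both maps are of class $\mathcal C^s$. By the sum rule for convex subdifferentials, $S(w)=\Gamma(S(w),w)$ for $w$ near $\bar w$.

We claim that $\mathrm{Id}-\partial_y\Gamma$ is invertible. The matrix $T:=\partial_y\tilde A$ is the sum of $A'(y)$ and Hessians of convex functions, so $\langle Tz,z\rangle>0$ for $z\ne0$. The derivative $Y$ of $P_I$ with respect to its first argument satisfies $\|Y\xi\|^2\le\langle Y\xi,\xi\rangle$ for all $\xi$, because proximal maps are firmly nonexpansive. If $z=(\partial_y\Gamma)z=Y(z-Tz)$, then $\|z\|^2\le\|z\|^2-\langle Tz,z\rangle$, and therefore $z=0$. This proves the claim.

By Theorem 1.2, we may differentiate the fixed-point equation to obtain
$$
S'(w)=\big[(\mathrm{Id}-\partial_y\Gamma)^{-1}\partial_w\Gamma\big](S(w),w).
$$
Write $s=q'+\theta'$ with $q'\in\mathbb N$ and $\theta'\in(0,1]$. The map in square brackets belongs to $C^{q'-1,\theta'}_{loc}$. Starting from $S\in C^1$, this identity shows inductively that $S\in C^{q'}$, and then that $S'\in C^{q'-1,\theta'}_{loc}$. This proves the first assertion. The others follow from Lemma 2.2 and (1.1). ∎

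**Remark 3.6.**

1. Some smoothness of $A$ beyond Assumption 1.1 is necessary. If all $G_k$ vanish and $B=\mathrm{Id}$, then $S=A^{-1}$, which is exactly as smooth as $A$.
2. The loss from $1/\gamma$ to $\sigma_d$ is caused by the terms $\alpha_k\|G_kv\|$. If $\alpha=0$ is kept fixed, then the upper bound in Lemma 3.1(i) becomes $H\lesssim r^{\gamma-1}\mathrm{Id}$. Every term can then be treated like a rank-one term in Lemma 3.3, with $U=\emptyset$. For smooth $A$, the map $(u,\beta)\mapsto S(u,0,\beta)$ is thus of class $\mathcal C^{1/\gamma}$ for arbitrary matrices $G_k$.
3. It is asked in [3, Remark 3.4] whether the solution also depends differentiably on the matrices $G_k$. In general, it does not. Take $n=m=2$, $l=1$, $A=B=\mathrm{Id}$, $\omega=\alpha=\beta=(1,1)$, $u=(0,1)$, $G_1=(1,t)$, and $G_2=(1,-t)$. Symmetry gives $y_1=0$, and the remaining scalar problem gives $y_2=1-2|t|+O(|t|^{1+\gamma})$ as $t\to0$.

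## 4. Consequences for gradient-based algorithms.

Let $F(w):=J(S(w),w)$ be the reduced objective function of (P), and let $d=d(\{1,\dots,m\})$.

**Corollary 4.1** (smoothness of the reduced objective). *If $A$ and $J$ are of class $\mathcal C^s$ with $1<s\le\sigma_d$, then so is $F$. In particular, let $A$ and $J$ be smooth. Then, $F'$ is locally Lipschitz continuous if*
$$3(1-\gamma)^{d+1}\ge1+\gamma,$$
*and $F$ is twice continuously differentiable if this inequality is strict. For $d=0$, these conditions read $\gamma\le1/2$ and $\gamma<1/2$.*

*Proof.* Combine Theorem 3.5 with the chain rule, and note that the displayed inequality is equivalent to $\sigma_d\ge2$. ∎

The problem solved numerically in [3, section 5] has $l=1$, $\gamma=1/2$, and weights that depend smoothly on the design parameter. Its reduced objective therefore has a locally Lipschitz continuous gradient. The convergence analysis in [3] does without this property and gives no rate. A rate now follows from a standard argument for functions with Hölder continuous gradients; cf. [18].

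**Corollary 4.2** (convergence rate). *Let $A$ and $J$ be smooth, let $U_{ad}$ be compact and convex, and put $\vartheta:=\min\{1,\sigma_d-1\}$. Define*
$$w(t):=\operatorname{proj}_{U_{ad}}(w-tF'(w)),\qquad\chi(w):=\|w-w(1)\|.$$
*Given $w_0\in U_{ad}$, let $w_{i+1}:=w_i(t_i)$, where $t_i$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with*
$$F(w_i(t))\le F(w_i)-\frac1{2t}\|w_i(t)-w_i\|^2 .$$
*Then, the iteration is well defined, and there is a constant $C$ with $\min_{i<j}\chi(w_i)\le Cj^{-\vartheta/(1+\vartheta)}$ for all $j\ge1$.*

*Proof.* By Corollary 4.1, $F'$ is $\vartheta$-Hölder continuous on $U_{ad}$ with some constant $L>0$. If $\chi(w)=0$, then $t=1$ is accepted. Otherwise, put $g:=\|w(t)-w\|/t$. This quantity is nonincreasing in $t$ [2, Lemma 2.2], so $g\ge\chi(w)$ for $t\le1$. The variational inequality of the projection gives
$$F(w(t))-F(w)\le-tg^2+L(tg)^{1+\vartheta}.$$
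The step is thus accepted whenever $2Lt^\vartheta\le\chi(w)^{1-\vartheta}$. Since $\chi$ is bounded, there is a constant $c_0>0$ with $t_i\ge c_0\chi(w_i)^{(1-\vartheta)/\vartheta}$ whenever $\chi(w_i)>0$. Hence,
$$F(w_i)-F(w_{i+1})\ge\tfrac12c_0\chi(w_i)^{(1+\vartheta)/\vartheta}.$$
Summation over $i$ gives the claim. ∎

## 5. An example showing that the exponent is optimal.

Fix $\gamma\in(0,1)$ and an integer $d\ge0$. Let $l=2$, $m=2d+1$, and $n=3d+1$. We write $y=(a_1,b_1,z_1,\dots,a_d,b_d,z_d,a_{d+1})$ and set
$$
G_{2i-1}y:=(a_i,z_i),\quad G_{2i}y:=(b_i,z_i+a_{i+1})\quad(1\le i\le d),\qquad G_my:=(a_{d+1},0). \tag{5.1}
$$
Let $A=B=\mathrm{Id}$, $\omega_k=\alpha_k=1$, and $\beta_k=1/(1+\gamma)$. Since the weights are fixed, we write $S(u)$ for the solution. It minimizes
$$
\frac12\|y\|^2+\sum_{k=1}^mf(G_ky)-\langle u,y\rangle,\qquad f(x):=\|x\|+\frac{\|x\|^{1+\gamma}}{1+\gamma}. \tag{5.2}
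$$
Put $\bar u:=\sum_kG_k^*(1,0)$. Since $(1,0)\in\partial f(0)$, we have $S(\bar u)=0$.

**Theorem 5.1** (optimality of the exponent). *For the matrices* (5.1), *we have $d(\{1,\dots,m\})=\operatorname{cor}(\{1,\dots,m\})=d$. The first component $S_1$ of $S$ is not of class $\mathcal C^s$ in any neighborhood of $\bar u$ for any $s>\sigma_d$. If $\sigma_d$ is an integer, then $S_1$ is not $\sigma_d$ times continuously differentiable in any neighborhood of $\bar u$.*

*Proof.* We have $\operatorname{cor}(\{1,\dots,m\})=(4d+1)-(3d+1)=d$. In the order $G_m,G_{2d-1},G_{2d},\dots,G_1,G_2$, every $G_{2i}$ occupies a critical position and enlarges the span. With Lemma 2.2, this proves the first claim.

For the other claims, we show that a blow-up of $S_1$ of order $\sigma_d$ converges to a function that is not a polynomial. We use $\kappa$, $\nu$, and $\sigma=\sigma_d$ as in section 3.

*Step 1 (base points and scaling).* For small $\varepsilon>0$, put
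$$r_i:=\varepsilon^{(1-\gamma)^{d+1-i}},\qquad i=1,\dots,d+1.$$
Then, $r_{d+1}=\varepsilon$, $r_{i+1}^{1-\gamma}=r_i$, and $r_1^{1-\gamma}=\varepsilon^\kappa$. Let $y^\varepsilon$ have the coordinates $a_i=b_i=r_i$ and $z_i=r_i^{1+\gamma/2}$ for $i\le d$, and $a_{d+1}=0$. Since $r_{i+1}=o(r_i^{1+\gamma/2})$, both $G_{2i-1}y^\varepsilon$ and $G_{2i}y^\varepsilon$ have the form
$$
\big(r_i(1+o(1)),\ r_i^{1+\gamma/2}(1+o(1))\big)\qquad\text{as }\varepsilon\searrow0. \tag{5.3}
$$
Define
$$u^\varepsilon:=y^\varepsilon+\sum_{k\le2d}G_k^*\nabla f(G_ky^\varepsilon)+G_m^*(1,0).$$
Then, $S(u^\varepsilon)=y^\varepsilon$ and $u^\varepsilon\to\bar u$.

Let $\Lambda$ be the diagonal matrix that multiplies the coordinates $a_i$ and $b_i$ by $r_i^{(1-\gamma)/2}$ and the coordinates $z_i$ by $r_i^{1/2}$. Put $\eta:=\varepsilon^{(1+\gamma)/2}$ and $h:=\varepsilon^\nu$, and let $\mathbf e_1$ be the first unit vector. For $t\in\mathbb R$, we substitute
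$$
u=u^\varepsilon+th\mathbf e_1,\qquad y=y^\varepsilon+\eta\Lambda\hat y
$$
into (5.2), subtract the value at $\hat y=0$, and divide by $\eta^2$. From now on, $a_i,b_i,z_i$ denote the coordinates of $\hat y$. Because $h\,r_1^{(1-\gamma)/2}=\eta$ and $\eta\,r_{d+1}^{(1-\gamma)/2}=\varepsilon$, the resulting convex function is
$$
\mathcal E_\varepsilon(\hat y)=\frac12\|\Lambda\hat y\|^2+\sum_{k\le2d}\mathcal B_k(\hat y)+\frac{|a_{d+1}|-a_{d+1}}{\varepsilon^{\gamma}}+\frac{|a_{d+1}|^{1+\gamma}}{1+\gamma}-ta_1,
$$
where, with $v:=G_k\Lambda\hat y$,
$$
\mathcal B_k(\hat y)=\int_0^1(1-\xi)\,D^2f(G_ky^\varepsilon+\xi\eta v)(v,v)\,d\xi .
$$
This formula is valid for bounded $\hat y$ and small $\varepsilon$, as the next step shows. Since $\eta\,r_1^{(1-\gamma)/2}=h^\sigma$, the first coordinate of the minimizer of $\mathcal E_\varepsilon$ is
$$
\phi_\varepsilon(t):=h^{-\sigma}\big(S_1(u^\varepsilon+th\mathbf e_1)-S_1(u^\varepsilon)\big). \tag{5.4}
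$$

*Step 2 (the limit problem).* Let $k\in\{2i-1,2i\}$. Then, $v=(r_i^{(1-\gamma)/2}p,\ r_i^{1/2}p')$, where $(p,p')=(a_i,z_i)$ if $k$ is odd and $(p,p')=(b_i,z_i+a_{i+1})$ if $k$ is even. Since $\eta=o(r_i^{(1+\gamma)/2})$, all points $x=G_ky^\varepsilon+\xi\eta v$ with $\xi\in[0,1]$ have the form (5.3), uniformly for bounded $\hat y$.

The scalar components of $v$ parallel and orthogonal to such a point $x$ are
$$r_i^{(1-\gamma)/2}(p+o(1))\qquad\text{and}\qquad r_i^{1/2}(p'-p+o(1)).$$
The corresponding eigenvalues of $\nabla^2f(x)$ are $\gamma\|x\|^{\gamma-1}$ and $\|x\|^{-1}+\|x\|^{\gamma-1}$. Hence, $\mathcal B_k\to\frac12(\gamma p^2+(p'-p)^2)$ locally uniformly. Also, $\Lambda\to0$, and the third term of $\mathcal E_\varepsilon$ increases to the indicator function of $\{a_{d+1}\ge0\}$. The limit problem is therefore to minimize
$$
\mathcal E(\hat y):=\frac12\sum_{i=1}^d\big[\gamma a_i^2+\gamma b_i^2+(z_i-a_i)^2+(z_i+a_{i+1}-b_i)^2\big]+\frac{|a_{d+1}|^{1+\gamma}}{1+\gamma}-ta_1
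$$
subject to $a_{d+1}\ge0$. This problem is strictly convex and coercive. We denote its solution by $\hat y(t)$.

We have $\mathcal E_\varepsilon(\hat y(t))\to\mathcal E(\hat y(t))$. On any fixed sphere around $\hat y(t)$, compactness shows that the lower limit of $\min\mathcal E_\varepsilon$ is at least the minimum of $\mathcal E$ over the feasible part of that sphere. The latter is strictly larger than $\mathcal E(\hat y(t))$. By convexity, the minimizer of $\mathcal E_\varepsilon$ eventually lies inside the sphere. Consequently, $\phi_\varepsilon(t)\to a_1(t)$ for every $t\in\mathbb R$.

*Step 3 (the limit is not a polynomial).* For $d=0$, we have $a_1(t)=\max\{0,t\}^{1/\gamma}$, which is not a polynomial. Let $d\ge1$. Minimization over $b_i$ and $z_i$ reduces the $i$th bracket in $\mathcal E$ to $\gamma a_i^2+\zeta(a_i+a_{i+1})^2$ with $\zeta:=\gamma/(1+2\gamma)$. The optimality conditions for $a_1,\dots,a_d$ are thus
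$$
\begin{aligned}
(\gamma+\zeta)a_1+\zeta a_2&=t,\\
\zeta a_{i-1}+(\gamma+2\zeta)a_i+\zeta a_{i+1}&=0\qquad(2\le i\le d).
\end{aligned}\tag{5.5}
$$
By forward substitution, $a_{d+1}(t)$ is a fixed linear combination of $t$ and $a_1(t)$.

If we prescribe $a_{d+1}=0$, then (5.5) is a positive definite system with solution $t\bar a$ for some $\bar a\in\mathbb R^d$. Backward substitution shows that $\bar a_d\ne0$, since otherwise $\bar a=0$, contrary to the first equation. At the point $(t\bar a,0)$, the derivative of the reduced objective with respect to $a_{d+1}$ is $\zeta t\bar a_d$. It follows that $a_{d+1}(t)=0$ if and only if $t\bar a_d\ge0$. The function $a_{d+1}$ thus vanishes on a half-line but not identically. It is not a polynomial, and so neither is $a_1$.

*Step 4 (conclusion).* Suppose that $S_1$ has one of the two regularity properties excluded in the theorem. Then, its Taylor expansions of degree $\lfloor\sigma\rfloor$ have remainders of order $o(\|\cdot\|^\sigma)$, uniformly for base points near $\bar u$. By (5.4), each $\phi_\varepsilon$ is the sum of a polynomial of degree at most $\lfloor\sigma\rfloor$ and a function that tends to zero pointwise as $\varepsilon\searrow0$. Hence, $a_1$ is a pointwise limit of polynomials of bounded degree, and therefore a polynomial. This contradicts Step 3. ∎

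We close with some comments on the scope of the results.

**Remark 5.2.**

1. With $J(y,w):=y_1$, Theorem 5.1 shows that neither of the two conditions on $(\gamma,d)$ in Corollary 4.1 can be relaxed.
2. Fix $\gamma$, and consider all problems (V) in $\mathbb R^n$ with smooth $A$. By Theorems 3.5 and 5.1, the best order of smoothness common to them lies between $\sigma_{n-1}$ and $\sigma_{\lfloor(n-1)/3\rfloor}$. (For the upper bound, add uncoupled variables to (5.1) if necessary.) Its distance from one thus decays exponentially in $n$. Theorem 1.2 can be improved in each fixed dimension, but not by a Hölder exponent that is independent of the dimension.
3. The exponent $\sigma_d$ is optimal for the class of all problems with overlap index $d$. Individual problems may have smoother solution maps. We have not determined the exact exponent as a function of $n$ alone, nor for the finite element matrices of two-dimensional pipe flow.

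## REFERENCES

[1] J. Boman, *Smoothness of sums of convex sets with real analytic boundaries*, Math. Scand., 66 (1990), pp. 225–230.

[2] P. H. Calamai and J. J. Moré, *Projected gradient methods for linearly constrained problems*, Math. Program., 39 (1987), pp. 93–116.

[3] C. Christof, *Gradient-based solution algorithms for a class of bilevel optimization and optimal control problems with a nonsmooth lower level*, SIAM J. Optim., 30 (2020), pp. 290–318.

[4] C. Christof, *Optimal Control of Semilinear Elliptic Partial Differential Equations with Non-Lipschitzian Nonlinearities*, preprint, arXiv:2406.03110, 2024.

[5] I. I. Dikin, *On the convergence of an iterative process*, Upravlyaemye Sistemy, 12 (1974), pp. 54–60 (in Russian).

[6] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[7] N. T. V. Hang and E. Sarabi, *Smoothness of Subgradient Mappings and Its Applications in Parametric Optimization*, preprint, arXiv:2311.06026, 2023.

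[8] C. O. Kiselman, *Regularity classes for operations in convexity theory*, Kodai Math. J., 15 (1992), pp. 354–374.

[9] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[10] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[11] R. A. Poliquin and R. T. Rockafellar, *Generalized Hessian properties of regularized nonsmooth functions*, SIAM J. Optim., 6 (1996), pp. 1121–1137.

[12] M. Solla and J. O. Royset, *Optimistic Bilevel Optimization with Composite Lower-Level Problem*, preprint, arXiv:2602.05417, 2026.

[13] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[14] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[15] M. J. Todd, *A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res., 38 (1990), pp. 1006–1018.

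[16] S. Vaiter, C.-A. Deledalle, J. M. Fadili, G. Peyré, and C. Dossal, *The Degrees of Freedom of Partly Smooth Regularizers*, preprint, arXiv:1404.5557, 2014.

[17] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.

[18] M. Yashtini, *On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients*, Optim. Lett., 10 (2016), pp. 1361–1370.
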